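# Energy barriers in random number partitioning

Claude

*Autonomous unpublished manuscript*

The lowest levels of random number partitioning behave like those of a random energy model. We ask how high one has to climb to get from one of them to another if at most $k$ spins may be flipped at a time. We take $N$ independent uniform weights, a fixed $k\ge3$ and a fixed number of lowest levels. We prove that, with high probability, the barrier between two of these states is the cost of flipping the most expensive spin in which they differ, up to an error smaller than any power of $1/N$. It exceeds the height needed to leave the ground state by a factor of order $N\log N$. We find the joint limit law of the barriers and show that the limiting barrier tree is a random binary trie. Single spin flips are treated as well. The case $k=2$ is not.

## 1. Introduction

The number partitioning problem (NPP) resembles Derrida's random energy model (REM) [2] in several ways. Its lowest levels form a Poisson process in the limit [3, 4]. Bauke, Franz and Mertens [1] conjectured that the same holds at higher energies and that adjacent levels have uncorrelated configurations. This was proved for energies $o(N^{1/4})$ in [5, 6].

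Section 5 of [1] adds a geometric observation. The best energy at a given distance from the ground state is close to what a table of independent numbers would give, as if the system lost its memory on leaving a minimum. With $k$ flips this means a discrepancy of order $N^{-k}$, which is also the "horizon" in the trap description of the dynamics [7, 8]. In a table of independent numbers each step offers about $N^k$ fresh neighbours. One would therefore guess that the system can travel anywhere once it is a little above the horizon.

We test this guess by asking for the lowest pass between the ground state and the first excited state. For $k\ge 3$ it lies at $N^{1-k}\log N$, far above the horizon, and we determine it together with its fluctuations.

The closest earlier work is that of Stadler, Hordijk and Fontanari [9]. They computed barrier trees of small instances under single spin flips and found them well balanced, unlike those of the REM. They also noted that the highest barrier is comparable to the largest weights. Rigorous work on the landscape has concentrated on overlap gaps and algorithmic hardness [10, 11], and the related reconfiguration problem for subset sum is NP-hard in the worst case [12]. We know of no earlier determination of the barrier for $k\ge3$, even of its exponent.

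A related algebraic problem was solved by Conlon and Gowers [13]. They found, up to a constant factor, the density at which a random set has only affine Freiman homomorphisms, and there too the obstruction is an element that lies in no short relation. Here an integer combination of relations is not enough. The relations must be applied in an order that respects the signs of the spins and keeps the energy low.

Section 2 states the results. Section 3 studies the spins that are hardest to flip, and section 4 their signs in the lowest states. Sections 5 and 6 construct the paths, which is the main task. Section 7 deals with single spin flips.

## 2. Barriers in the number partitioning problem

Let $a_1,\dots,a_N$ be independent and uniform on $(0,1]$. For $\sigma\in\{\pm1\}^N$ put
$$D(\sigma)=\sum_i a_i\sigma_i ,$$
so that the energy of [1] is $|D|/\sqrt N$. Let $\sigma^{(s)}$ be the configuration of the $s$-th lowest level, with $D(\sigma^{(s)})>0$. We fix $\ell$ and call $\pm\sigma^{(1)},\dots,\pm\sigma^{(\ell)}$ the *low states*. "Whp" means with probability tending to one as $N\to\infty$. Constants may depend on the fixed parameters.

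A *path* is a sequence of configurations in which neighbours differ in at most $k$ spins. Its *height* is the maximum of $|D|$ along it. The *barrier* $B(\sigma,\tau)$ is the least height of a path from $\sigma$ to $\tau$. Since $\pm\sigma$ describe the same partition, the barrier between levels $r$ and $s$ is
$$B_{rs}=\min_\pm B(\sigma^{(r)},\pm\sigma^{(s)}).$$

A *move* is a vector $d\in\{0,\pm1\}^N$ with between $1$ and $k$ nonzero entries, and its *cost* is $|d\cdot a|$. It applies to any $\rho$ that agrees with $d$ on the support of $d$, and leads to $\rho-2d$. Define the *stiffness* of spin $i$ by
$$b_i=\min\{|d\cdot a| : d \text{ a move},\ d_i\neq0\}.$$
A move changes $D$ by twice its cost, so $|D|$ is at least the cost before or after the move. Hence
$$B(\sigma,\tau)\ge\max_{i:\,\sigma_i\ne\tau_i}b_i. \tag{1}$$
Our main result is that there is no other obstruction.

**Theorem 1.** *Fix $k\ge3$, $\ell$ and $A>0$. Whp, any two distinct low states satisfy*
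$$0\le B(\sigma,\tau)-\max_{i:\,\sigma_i\ne\tau_i}b_i\le N^{-A}.$$

Let $f$ be the density of a sum of $k-1$ independent uniform variables on $[-1,1]$. For $k\geq 3$ it is Lipschitz and decreasing on $[0,1]$, with $f'(1)<0$. Put
$$\kappa=\frac{2^kf(1)}{(k-1)!},\qquad \theta=-\frac{f'(1)}{f(1)},\qquad X(b)=\kappa N^{k-1}b-\log N+\log(\theta\log N).$$
For $k=3$ we have $\kappa=\theta=1$. Let $\xi_1>\xi_2>\cdots$ be a Poisson process of intensity $e^{-x}dx$. Independently, let $\chi^{(s)}_j$ be independent fair signs, and set
$$J_{rs}=\min\{j\ge2:\chi_j^{(r)}\ne\chi_j^{(s)}\}.$$

**Theorem 2.** *For fixed $k\ge3$ and $\ell$, the array $(X(B_{rs}))_{r<s\le\ell}$ converges in distribution to $(\xi_{J_{rs}})_{r<s\le \ell}$. In particular*
$$\mathbb P\big(X(B_{12})\le x\big)\to 2\exp(-e^{-x}/2)-\exp(-e^{-x}). \tag{2}$$

So as the permitted height is lowered through $\xi_2,\xi_3,\dots$, each group of mutually accessible levels is split by fair coin tosses. The resulting tree is the binary trie of $\ell$ random strings.

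Until section 7 we take $k\ge3$ and, without loss of generality, $A\ge k$. We use three scales,
$$\delta=N^{-A}\ \ll\ w=N^{1-k}\sqrt{\log N}\ \ll\ \beta=\frac{\log N}{\kappa N^{k-1}} .$$

## 3. Stiff spins

The REM guess fails because the cheap moves are the same everywhere in configuration space. At the horizon there are only $O(1)$ of them. One needs of order $N\log N$ moves before every spin belongs to one.

Call $y_1,\dots,y_r\in(0,1]$ *generic* if every nontrivial combination of them with coefficients $0,\pm1$ exceeds $4\beta$ in modulus. Put $\mu(y,B)=\kappa N^{k-1}Bf(y)/f(1)$.

**Lemma 1.** *Fix $r$. Let $y_1,\dots,y_r$ be generic, let $B_1,\dots,B_r\le2\beta$, and let $\mathcal G\subset(0,1]$ have measure at least $1-\epsilon$, where $\epsilon\to0$. Take $M\in[(1-\epsilon)N,N]$ independent uniform weights. The probability that there are no $s$ and no $k-1$ of these weights, all in $\mathcal G$, with $|y_s\pm a_{i_1}\pm\dots\pm a_{i_{k-1}}|\le B_s$ is*
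$$\exp\Big(-\sum_s\mu(y_s,B_s)+O(\epsilon\log N)+o(1)\Big),$$
*uniformly in these data.*

*Proof.* Let $A_I$ be the event that the $(k-1)$-set $I$ gives such an inequality. Two inequalities for the same $I$ with equal or opposite sign patterns exclude each other, by genericity. With any other two patterns they hold together with probability $O(\beta^2)$. The restriction to $\mathcal G$ removes probability $O(\epsilon\beta)$, because $k-1\ge2$. Thus
$$p:=\mathbb P(A_I)=2^k\sum_sB_sf(y_s)+O(\epsilon\beta+\beta^2).$$

By Suen's inequality [15], the probability that no $A_I$ occurs is $(1+o(1))\prod_I(1-p)$, provided that
$$\max_I\sum_{I':\,I'\cap I\neq\emptyset}p\to0\qquad\text{and}\qquad\sum_{I\ne I',\ I\cap I'\ne\emptyset}\big(\mathbb P(A_I\cap A_{I'})+p^2\big)\to0 .$$
Integrating over a weight in $I'\setminus I$ gives $\mathbb P(A_I\cap A_{I'})=O(\beta^2)$. The two sums are therefore $O(N^{k-2}\beta)$ and $O(N^{2k-3}\beta^2)$, and both tend to zero. ∎

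Let $i_1,i_2,\dots$ list the spins by decreasing stiffness.

**Lemma 2.** *For fixed $J$, $(X(b_{i_1}),\dots,X(b_{i_J}))$ converges in distribution to $(\xi_1,\dots,\xi_J)$. In particular $b_{i_J}/\beta\to1$ in probability.*

*Proof.* Fix $x_1,\dots,x_r$ and define $B_s$ by $X(B_s)=x_s$. By the method of factorial moments it suffices to show that
$$\mathbb P(b_s>B_s\text{ for all }s\le r)\sim\prod_s e^{-x_s}/N .$$

Condition on $a_s=y_s$ for $s\le r$, and suppose first that these values are generic. The event implies that of Lemma 1 for the other $N-r$ weights, with $\mathcal G=(0,1]$. The converse can fail only through a move of cost at most $2\beta$ that uses between $1$ and $k-2$ of the other spins. There are $O(N^{k-2})$ candidates, each of probability $O(\beta)$. Applying Lemma 1 to the spins outside the candidate shows that the relative error is $o(1)$. So the conditional probability is $(1+o(1))\prod_se^{-\mu(y_s,B_s)}$.

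With $u=\kappa N^{k-1}B_s$, Laplace's method at $y=1$ gives
$$\int_0^1e^{-\mu(y,B_s)}dy\sim\frac{e^{-u}}{\theta u}\sim\frac{e^{-x_s}}N .$$

If the $y_s$ are not generic, take a maximal generic subfamily, of size $r'<r$. It confines each remaining $y_s$ to a set of measure $O(\beta)$. Such values contribute $O(N^{-r'}\beta^{r-r'})=o(N^{-r})$, both to the probability and to the product of the integrals. ∎

## 4. Low states

Put $\lambda=\sqrt{2\pi N/3}\,2^{-N}$. We use the following form of the local REM property [5, Theorem 3.1 with $\alpha=0$]. If the bounded intervals $I_1,\dots,I_r\subset[0,\infty)$ are pairwise equal or non-overlapping, then
$$\mathbb E\,\#\{\text{distinct }\sigma^1,\dots,\sigma^r: D(\sigma^s)\in\lambda I_s\text{ for all }s\}\to\prod_s|I_s| . \tag{3}$$
In particular $D(\sigma^{(\ell)})/\lambda$ is bounded in probability.

The first lemma lets us treat part of a low state as a random configuration.

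**Lemma 3.** *Let $H$ be a deterministic set of at most $N/2$ spins, and let $e\in H$. Consider a property of $\sigma|_H$ and $(a_i)_{i\ne e}$ that holds whp when $\sigma$ is uniform and independent of the weights. Then whp it holds for all low states.*

*Proof.* Whp at least $N/8$ weights outside $H$ exceed $1/2$. On this event we count the $\sigma$ that violate the property and have $|D(\sigma)|\le\Lambda\lambda$, for fixed $\Lambda$. Integration over $a_e$ gives a factor at most $2\Lambda\lambda$, and zero unless $|D(\sigma)-a_e\sigma_e|\le2$. By the Erdős–Littlewood–Offord inequality [16], this last condition holds for a fraction $O(N^{-1/2})$ of the choices of spins outside $H$. The expected count is therefore $O(2^N\Lambda\lambda N^{-1/2})\cdot o(1)=o(1)$. Now let $\Lambda\to\infty$. ∎

**Lemma 4.** *For fixed $J$, the signs $\sigma^{(s)}_{i_j}$ with $s\le\ell$ and $j\le J$ converge to independent fair signs. In the limit they are independent of $(X(b_{i_j}))_{j\le J}$.*

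*Proof.* Fix $m$, let $F=\{1,\dots,m\}$, and define $b'_i$ and $i'_j$ for the instance with $F$ removed. Given the weights outside $F$, the spin $i'_j$ lies in a move of cost at most $2\beta$ that meets $F$ with probability $O(N^{k-2}\beta)=o(1)$. Restoring $F$ raises no stiffness, and by symmetry $F$ whp contains none of $i_1,\dots,i_J$. So whp $i_j=i_j'$ and $b_{i_j}=b'_{i_j'}$ for all $j\le J$.

Condition on the weights outside $F$ and give $\sigma$ the mark $(\sigma_{i'_1},\dots,\sigma_{i'_J})$. Let $W$ be the conditional expectation of the count in (3) when the $r$ marks are prescribed. For a lower bound, keep only those tuples whose restrictions to $F$ are linearly independent. These restrictions form a fraction $1-\eta_m$ of all, where $\eta_m\to0$ as $m\to\infty$. For each of them, the $r$ partial sums over $F$ have a joint density $\psi$ that does not depend on $N$. It is log-concave with compact support, and hence Riemann integrable.

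The unmarked spins outside $F$, given random signs, have a sum with characteristic function $\prod_i\cos(ta_i)$. By the law of large numbers, $\sum a_i^2\sim N/3$, and for each $T$ the product is eventually bounded in modulus by $e^{-c_TNt^2}$ on $|t|\le T$. Fourier inversion, as in [17], shows that $\sqrt{2\pi N/3}$ times the law of this sum converges vaguely to Lebesgue measure, uniformly over bounded shifts. The average of $\psi$ over $r$ independent such sums is therefore $(1+o(1))(2\pi N/3)^{-r/2}$. Hence, whp,
$$W\ge(1-\eta_m-o(1))\,2^{r(N-J)}\lambda^r(2\pi N/3)^{-r/2}\prod_s|I_s|=(1-\eta_m-o(1))\,2^{-rJ}\prod_s|I_s|.$$

By (3), the sum of $W$ over all $2^{rJ}$ choices of marks has mean $\prod|I_s|+o(1)$. If $m\to\infty$ slowly enough, each $W$ must therefore converge in probability to $2^{-rJ}\prod|I_s|$. These are the factorial moments of a unit Poisson process with independent uniform marks. So the conditional law of the marked levels converges in probability to the law of that process. Since the $b'_i$ are fixed by the conditioning, the lemma follows. ∎

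## 5. Catalysts

At height $\beta$ a spin belongs to only $O(\log N)$ usable moves, and short cycles of such moves are rare. A move that corrects one spin disturbs $k-1$ others, and correcting those disturbs still more. We show by an entropy argument that this cascade can be closed.

We first collect some tools. Write $\Sigma x$ for the sum of the entries of $x$, and
$$T_j(t,\zeta)=\{x\in[-1,1]^j:|\Sigma x-t|\le\zeta\}.$$
For fixed $j\ge2$, $|t|\le j-1$ and $\zeta\le1$, this slab has volume of order $\zeta$.

We also use an *ordering rule*. If a walk starts and ends in $[-M,M]$ and its steps have size at most $M$, the steps can be reordered so that it stays in $[-M,M]$. Indeed, take a step towards zero whenever one is left. When none is left, the rest of the walk is monotone.

**Lemma 5.** *Fix $j\ge2$. Let $x$ be uniform on $[-1,1]^n$, with $n\to\infty$, and let $\zeta\le1$.*

*(i) Suppose $n^j\zeta\to\infty$. Choose $I$ uniformly among the $j$-tuples of distinct indices with $x_I\in T_j(t,\zeta)$. Uniformly in $|t|\le j-1$, such a tuple exists whp, and the law of $(x_I,x_{I^c})$ is within $o(1)$ in total variation of the uniform law on $T_j(t,\zeta)\times[-1,1]^{n-j}$.*

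*(ii) Suppose $n^{j-1}\zeta\ge1$. There is $c>0$ such that whp, for every $|t|\le j-1$, there are $cn$ disjoint tuples with $x_I\in T_j(t,\zeta)$.*

*Proof.* Let $Z$ count the tuples in the slab, so that $\mathbb EZ$ has order $n^j\zeta$. Let $Y$ count the ordered pairs of such tuples that share an index, equal pairs included. Two tuples with different index sets both lie in the slab with probability $O(\zeta^2)$. Hence
$$\operatorname{Var}Z\le \mathbb EY=O\big(\mathbb EZ+(\mathbb EZ)^2/n\big).$$

For (i), compare with the planted law in which $I$ is uniform, $x_I$ is uniform on the slab and the other entries are uniform. Under it, $x$ has relative density $Z/\mathbb EZ$, and the law of $I$ given $x$ is the same as before. The distance is at most $\mathbb E|Z/\mathbb EZ-1|=o(1)$.

For (ii), Turán's theorem gives $Z^2/Y$ disjoint tuples. So the maximal number of disjoint tuples has mean of order $n$. It changes by at most one when an entry changes, so by the bounded differences inequality it is at least $cn$ with probability $1-e^{-c'n}$. Apply this with tolerance $\zeta/2$ to a grid of $O(n^{j-1})$ values of $t$. ∎

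Lemmas 3 and 5(i) show that whp some $k$ flips lead from the ground state to $|D|\le\omega N^{-k}$, whenever $\omega\to\infty$. By a union bound, whp no move costs less than $N^{-k}/\omega$. The height needed to leave the ground state is thus indeed of order $N^{-k}$.

We now work with signed weights $a_i\sigma_i$, so that a flip negates an entry. A vector $h$ *catalyses* a vector $y$ with *excursion* $R$ if one can pass from $(y,h)$ to $(-y,h)$, negating at most $k$ entries at a time, while the sum of all entries stays in an interval of length $R$. This relation survives negating $y$, permuting its entries, and enlarging $h$. Under concatenation, excursions at most add.

The next lemma is the core of the proof. It says that a small random catalyst can carry out almost every cheap flip of $K$ spins, even for $K$ much larger than $k$.

**Lemma 6.** *Let $K$ belong to the sequence $k,\,2k-2,\,4k-6,\dots$ generated by $K\mapsto2K-2$. For every $\eta>0$ there is $L$ such that the following holds for large $N$. If $y$ is uniform on $T_K(0,w)$ and $h$ is independent and uniform on $[-1,1]^{\lfloor\eta N\rfloor}$, then $h$ catalyses $y$ with excursion $Lw$ with probability at least $1-\eta$.*

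*Proof.* For $K=k$ one step suffices. Assume the claim for $K$, put $j=K-1$, and let $\gamma>0$ be small. The constants in $O(\gamma)$ below depend only on $K$. Put $n=\lfloor\gamma^2N\rfloor$ and $m=\lfloor\gamma N\rfloor$, and take independently:

- a catalyst $h_0$ as in the claim for $K$ with $\eta=\gamma$, with its constant $L_0$;
- two blocks of $n$ spins with uniform weights, with configuration space $\Omega=\{\pm1\}^{2n}$ and discrepancy $D$;
- signed weights $z_1,\dots,z_m$, uniform on $[-1,1]$;
- a partition of $\mathbb R$ into cells of length $w/\gamma$, with a uniform offset.

*Operations.* For each $r\le m$, give both blocks fresh random signs. Select $j$ spins of the first block with signed weights $y^r\in T_j(-z_r,w)$, and $j$ spins of the second with signed weights $\tilde y^r\in T_j(z_r,w)$, as in Lemma 5(i). That lemma applies because $n^{k-1}w\to\infty$. If a selection fails, take arbitrary spins. Let $Q_r\subset\Omega$ be the subcube on which the selected spins have the chosen signs. For $\rho\in Q_r$, let $\rho^*$ be $\rho$ with these $2j$ spins flipped.

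Call $r$ *valid* if both selections succeed and $h_0$ catalyses both $(y^r,z_r)$ and $(\tilde y^r,-z_r)$ with excursion $L_0w$. Carrying out these two flips in turn takes $\rho$ to $\rho^*$ and restores $z_r$ and $h_0$.

Let $\Gamma_0$ be the empty graph on $\Omega$. If $r$ is valid, obtain $\Gamma_r$ from $\Gamma_{r-1}$ by adding all edges $\{\rho,\rho^*\}$, $\rho\in Q_r$, for which $D(\rho)$ and $D(\rho^*)$ lie in the same cell. Otherwise put $\Gamma_r=\Gamma_{r-1}$.

*Some operation is almost redundant.* Define
$$\Phi_r=\frac1{|\Omega|}\sum_{\rho\in\Omega}\log_2\big|\text{component of $\rho$ in }\Gamma_r\big| .$$
This is nondecreasing in $r$ and lies in $[0,2n]$. The edges added at stage $r$ form a matching. If one of them joins two components of $\Gamma_{r-1}$, then the component of one of its endpoints at least doubles. Hence, for $\rho$ uniform in $Q_r$,
$$\mathbb E(\Phi_r-\Phi_{r-1})\ge4^{-j}\,\mathbb P\big(\{\rho,\rho^*\}\text{ is added and joins two components of }\Gamma_{r-1}\big).$$
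For some deterministic $r\le m$ this probability is at most $4^j\cdot2n/m=O(\gamma)$. Fix this $r$, and write $y=y^r$ and $\tilde y=\tilde y^r$.

*The new catalyst.* Let $g$ list the signed weights, in $\rho$, of the spins not selected at stage $r$. Put $h=(h_0,g,z_1,\dots,z_{r-1})$, which has length at most $4\gamma N$. By Lemma 5(i), the joint law of $(y,\tilde y,z_r,h)$ is within $o(1)$ of the following ideal law. Given $z_r$, the vectors $y$ and $\tilde y$ are independent and uniform on their slabs, and $h$ is uniform and independent of all three.

Under the ideal law, $(y,z_r)$ and $(\tilde y,-z_r)$ have densities $O(1/w)$ on $T_K(0,w)$. So $r$ is valid with probability $1-O(\gamma)$. When the selections succeed, $|D(\rho)-D(\rho^*)|\le4w$, so a cell boundary separates these values with probability at most $4\gamma$. Altogether, $\rho$ and $\rho^*$ are connected in $\Gamma_{r-1}$ with probability $1-O(\gamma)$. A connecting path stays in one cell. Following it shows that $h$ catalyses $(y,\tilde y)$ with excursion $(1/\gamma+4L_0)w$.

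*Passing to the uniform law.* Take a point $(y,\tilde y)\in T_{2j}(0,w)$ with $|\Sigma y|\le1-w$. The values of $z_r$ compatible with it fill an interval of length at least $w$, so its ideal density is at least $c/w$. By the ordering rule, every point of $T_{2j}(0,w)$ outside a set of volume $O(w^2)$ is a permutation of such a point. The failure probability for a uniform point of $T_{2j}(0,w)$ is therefore also $O(\gamma)$. Taking $\gamma$ small proves the claim for $2j=2K-2$. ∎

## 6. Paths between low states

We first show that the discrepancy can be tuned precisely.

**Lemma 7.** *There is $c>0$ such that whp the following hold.*

*(i) For every $|t|\le cN$, every assignment of at most $cN$ spins extends to a configuration with $|D-t|\le\delta$.*

*(ii) For every $|t|\le1$ there are $cN$ moves with disjoint supports and $|d\cdot a-t|\le w/20$.*

*Proof.* Give the weights auxiliary random signs. Part (ii) is Lemma 5(ii) with $j=k$.

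For (i), apply Lemma 5(ii) to a fixed set $P$ of $\lfloor N/4\rfloor$ spins, with $j=\lceil A\rceil+2$ and $\zeta=\delta/2$. Give the unassigned spins of $P$ their auxiliary signs. The partial sum is now within $(1/8+2c+o(1))N$ of $t$, and the remaining weights add up to at least $(3/8-c-o(1))N$. For small $c$, choosing their signs greedily gives $|D-t|\le1$. Finally flip a $j$-tuple in $P$ that avoids the assigned spins and has sum within $\delta/2$ of $(D-t)/2$. ∎

Call a configuration *flat* if $|D|\le w/4$. Given a state $\sigma$ and a set $H$ of spins, call a set $G$ disjoint from $H$ *free at height $B$* if the following holds: any two flat configurations that agree with $\sigma$ on $H$, and with each other outside $G$, are joined by a path of height at most $B$.

**Lemma 8.** *There is $n_0=o(N)$ with the following property. Let $H$ be a deterministic set of $n_0$ spins. Whp, for each low state $\sigma$ there is a set $G$ of $N-o(N)$ spins outside $H$ such that, for every spin $i$ whose cheapest move avoids $H$, the set $G\cup\{i\}$ is free at height $\max(b_i,\frac34\beta)+\delta$.*

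*Proof.* Fix an even $K\ge2k+2$ from the sequence in Lemma 6. Let $\eta\to0$ slowly in that lemma and use Markov's inequality. We obtain $N/\log N\le n=o(N)$, $w\le R=o(\beta)$ and $\epsilon\to0$ with the following property. For $h$ uniform on $[-1,1]^n$, the set $\mathcal N\subset T_K(0,w)$ of vectors that $h$ fails to catalyse with excursion $R$ has whp volume at most $\epsilon^2w$.

Call a value $y\in[-1,1]$ *good* if $\{v:(y,v)\in\mathcal N\}$ has volume at most $\epsilon w$. The good values form a symmetric set, and whp its complement has measure at most $\epsilon$.

Put $n_0=3n+1$. Split the signed weights of $\sigma$ on $H$ into three vectors $h,h',h''$ of length $n$ and one unused spin $e$. Let $G_0$ be the set of spins outside $H$ with good weight. Let $G$ consist of $G_0$ and of those spins outside $H$ that lie in a move of cost at most $\frac34\beta$ with all its other spins in $G_0$. We claim that whp:

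**(a)** $|G_0|=N-o(N)$, and some move within $G_0$ flips an odd number of spins and costs at most $w/10$.

**(b)** If $y$ lists the weights of an even number of spins of $G_0$, with any signs such that $|\Sigma y|\le w/4$, then $(h,h',h'')$ catalyses $y$ with excursion $O(R)$.

**(c)** No move of cost at most $2\beta$ that avoids $H$ contains two spins outside $G$.

By Lemma 3 it suffices to prove these for uniform $\sigma$. We condition on an $h$ for which $\mathcal N$ has volume at most $\epsilon^2w$.

*Proof of (a).* The first part follows from Markov's inequality. For the second, apply Lemma 5(i) to the randomly signed weights outside $H$, with the odd $j\in\{k-1,k\}$. The coordinates of a uniform point of $T_j(0,w/10)$ have bounded densities, so whp they are all good.

*Proof of (b) for short vectors.* We pass from most vectors to all good ones by a random detour, in the spirit of self-correction [14]. Let $m\le4k+2$ be even, and let $y_1,\dots,y_m$ be good values with $|\Sigma y|\le w/2$. Order them so that the partial sums $s_t$ lie in $[-1,1]$.

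Take $u$ uniform on $[0,1]$. Given $u$, take independent uniform vectors
$$v^0\in T_{K/2}(u,w/4),\qquad v^t\in T_{j_t}(-u-s_t,w/4)\quad(0<t<m),$$
where $j_t=K/2$ for even $t$ and $j_t=K/2-1$ for odd $t$. Now negate in turn the groups whose current values are
$$(y_1,v^0,v^1),\qquad (y_t,-v^{t-1},v^t)\quad(1<t<m),\qquad (y_m,-v^{m-1},-v^0).$$
This negates $y$ and restores every $v^t$. Each group lies in $T_K(0,w)$. Its last $K-1$ entries have joint density $O(1/w)$, since given $u$ their density is $O(w^{-2})$ and they confine $u$ to an interval of length $w/2$. As $y_t$ is good, the group lies in $\mathcal N$ with probability $O(\epsilon)$.

By Lemma 5(i), each $v^t$ can be selected, up to $o(1)$ in total variation, from its own pool of $\lfloor N^{1-1/(2k)}\rfloor$ entries of $h'$. Here we use $j_t\ge k$. Such an attempt succeeds with probability at least $1/2$, and $h'$ has room for $N^{1/(3k)}$ independent attempts. We can therefore take a union bound over the polynomially many $y$ formed, with arbitrary signs, from $G_0$ and the good entries of $h''$. Whp $(h,h')$ catalyses all of them with excursion $(4k+2)R$.

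*Proof of (b) in general.* Let $y$ have any even length $m$, and again order it so that $|s_t|\le1$. Whp only $o(n)$ entries of $h''$ fail to be good. By Lemma 5(ii) we can choose, for each even $t$ with $0<t<m$, a vector $v^t$ of $2k$ good entries of $h''$ that is disjoint from $v^{t-2}$ and satisfies $|s_t+\Sigma v^t|\le w/4$. Let $v^0$ and $v^m$ be empty.

For $t=2,4,\dots,m$, negate $(y_{t-1},y_t,-v^{t-2},v^t)$. Its sum is $(s_t+\Sigma v^t)-(s_{t-2}+\Sigma v^{t-2})$, so it is a short vector of the kind just treated. After each step the total sum is within $w/2$ of its initial value. The excursions therefore do not accumulate, and (b) follows.

*Proof of (c).* Fix a move avoiding $H$ and two of its spins $i,i'$, and condition on the weights in its support. If $a_i,a_{i'}$ are generic, Lemma 1 bounds the probability that both spins lie outside $G$ by $N^{-3/2+o(1)}$. There are $O(N^k)$ moves, and each has cost at most $2\beta$ with probability $O(\beta)$. This case thus contributes $N^{-1/2+o(1)}$.

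Whp all weights exceed $4\beta$, so the only other case is $|a_i-a_{i'}|\le4\beta$. By Lemma 1 with $r=1$, the expected number of such pairs with $i\notin G$ is at most $N^2\beta N^{-3/4+o(1)}=o(1)$.

*The set $G_0$ is free.* From here on we assume (a)–(c), the conclusions of Lemma 7, and $\max_i b_i\le2\beta$. Take two flat configurations that agree with $\sigma$ on $H$ and with each other outside $G_0$. If they differ in an even number of spins, (b) joins them at height $o(\beta)$.

Otherwise, use Lemma 7(i) to find a configuration with the same spins outside $G_0$ and with $|D|\le\delta$, to which the odd move of (a) applies. This configuration and its image are flat and have opposite parities. Each of the two given configurations is joined to one of them by (b). So $G_0$ is free at height $\beta/2$.

*Adding one spin.* Suppose that $G'\supset G_0$ is free at height $B\ge\beta/2$. Let $i\notin G'\cup H$ lie in a move $d$ whose other spins are in $G'$ and whose cost $b$ is at most $\min(B-\delta,2\beta)$. We claim that $G'\cup\{i\}$ is free at height $B$.

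We may assume $d\cdot a=b$. By Lemma 7(ii) there are moves $d',d''$ within $G_0$, disjoint from $d$ and from each other, with $d'\cdot a$ and $d''\cdot a$ within $w/20$ of $-b/2$. Prescribe the spins outside $G'\cup\{i\}$. Lemma 7(i) extends them to a configuration to which all three moves apply and for which $D=b+2d'\cdot a+\delta'$, with $|\delta'|\le\delta$. Applying $d'$, $d$, $d''$ in this order gives the discrepancies
$$b+2d'\!\cdot a+\delta',\qquad b+\delta',\qquad -b+\delta',\qquad -b-2d''\!\cdot a+\delta' .$$
This path has height at most $B$. Its ends are flat and have opposite spins at $i$. Since $G'$ is free, the claim follows.

Adding spins one at a time shows that $G$ is free at height $\frac34\beta+\delta$. If $i\notin G$ and its cheapest move avoids $H$, then by (c) the other spins of that move lie in $G$. One more addition completes the proof. ∎

*Proof of Theorem 1.* The catalysts themselves have to be changed, so we use several. Take disjoint sets $H_1,\dots,H_{2k}$ of $n_0$ spins. Apply Lemma 8 to $(\sigma,H_j)$ for $j\le k$ and to $(\tau,H_j)$ for $j>k$, obtaining sets $G_j$. The complement $U$ of $\bigcap_jG_j$ has $o(N)$ elements and contains every $H_j$.

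Turn $\sigma|_U$ into $\tau|_U$ by flipping the differing spins one by one, first those outside $H_1\cup\dots\cup H_k$ and then the rest. By Lemma 7(i), each intermediate pattern extends to a flat configuration. For the first and last patterns we take $\sigma$ and $\tau$, which are whp flat.

Consider two consecutive configurations, whose patterns differ at spin $i$. In the first phase both agree with $\sigma$ on $H_1,\dots,H_k$. In the second phase both agree with $\tau$ on $H_{k+1},\dots,H_{2k}$. In either case these $k$ sets do not contain $i$, so the cheapest move of $i$ avoids one of them, say $H_j$. The two configurations agree outside $G_j\cup\{i\}$, and Lemma 8 joins them. Therefore
$$B(\sigma,\tau)\le\max\Big(\max_{i:\,\sigma_i\ne\tau_i}b_i,\ \tfrac34\beta\Big)+\delta .$$

By Lemma 4, $\sigma$ and $\tau$ differ at one of $i_1,\dots,i_J$ with probability at least $1-2^{-J}-o(1)$. By Lemma 2, whp $b_{i_J}>\frac34\beta$. As $J$ is arbitrary, the term $\frac34\beta$ can whp be dropped. Together with (1) this proves the theorem. ∎

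*Proof of Theorem 2.* The maximum in Theorem 1 is smallest when the global signs are chosen so that the two states agree at $i_1$. Hence whp $|B_{rs}-b_{i_j}|\le\delta$, where $j\ge2$ is the first index with $\sigma^{(r)}_{i_1}\sigma^{(r)}_{i_j}\ne\sigma^{(s)}_{i_1}\sigma^{(s)}_{i_j}$. Since $N^{k-1}\delta\to0$, Lemmas 2 and 4 give the joint limit.

The number $\nu$ of points $\xi_j$ above $x$ is Poisson with mean $e^{-x}$, and $\xi_{J_{12}}\le x$ means $J_{12}>\nu$. Given $\nu$, this has probability $1$ if $\nu=0$ and $2^{1-\nu}$ otherwise. Averaging gives (2). ∎

## 7. Single spin flips

For $k=1$, the setting of [9], we have $b_i=a_i$ and no catalysts are needed. The limiting tree has the same shape.

**Theorem 3.** *For $k=1$ and fixed $\ell$ and $A$, the conclusion of Theorem 1 holds, and $(N(1-B_{rs}))_{r<s\le\ell}$ converges in distribution to $(\exp(-\xi_{J_{rs}}))_{r<s\le\ell}$.*

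*Proof.* The variables $N(1-a_{i_j})$ converge to the unit Poisson process $(e^{-\xi_j})$. Lemma 4 holds for them with the same proof, since whp the largest weights lie outside $F$. It remains to prove the upper bound on the barrier. Put $B=\max_{i:\sigma_i\neq\tau_i}a_i+\delta$, which whp exceeds $1/2$.

Call a spin *light* if $a_i\le1/4$ and *heavy* otherwise. By the ordering rule, two configurations with $|D|\le B$ that differ only in light spins are joined at height $B$.

Let $D_{\rm h}$ be the heavy part of $D$. Integrating over one weight and applying Hoeffding's inequality to the others shows that the expected number of configurations with $|D|\le\Lambda\lambda$ and $|D_{\rm h}|>N^{2/3}$ is $O(\Lambda\sqrt Ne^{-cN^{1/3}})$. So whp the low states have $|D_{\rm h}|\le N^{2/3}$. By the ordering rule we can flip the differing heavy spins in an order that preserves this bound.

Before flipping a heavy spin $i$, rearrange the light spins so that $D$ is within $\delta$ of $a_i\sigma_i$. This is possible by Lemma 7(i), whose proof does not involve $k$, applied with exponent $A+1$ to the light weights multiplied by four. The flip then has height at most $a_i+\delta$. After the last heavy flip, move the light spins to $\tau$. ∎

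## 8. Conclusions and outlook

The lowest levels of the NPP follow the REM, but for fixed $k\ge3$ the passes between them lie a factor of order $N\log N$ above the horizon. They are set by a few exceptionally stiff spins, the same for all low states. Each such spin splits the low states by fair coin tosses. For $k=1$ this gives a rigorous counterpart, restricted to the lowest levels, of the balanced trees observed in [9].

Several questions remain. For $k=2$ cheap moves link only nearly equal weights, and the recursion $K\mapsto2K-2$ of Lemma 6 stands still, so our method does not apply. We have not treated $k$ growing with $N$. Finally, the entropy argument shows that low paths exist but gives no useful bound on their length. We do not know whether paths of polynomial length attain the barrier, nor whether a local dynamics would find them.

## References

[1] H. Bauke, S. Franz and S. Mertens, *Number partitioning as random energy model*, J. Stat. Mech. (2004) P04003.

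[2] B. Derrida, *Random-energy model: an exactly solvable model of disordered systems*, Phys. Rev. B 24 (1981) 2613.

[3] S. Mertens, *Random costs in combinatorial optimization*, Phys. Rev. Lett. 84 (2000) 1347.

[4] C. Borgs, J. Chayes and B. Pittel, *Phase transition and finite-size scaling for the integer partitioning problem*, Random Struct. Alg. 19 (2001) 247.

[5] C. Borgs, J. Chayes, S. Mertens and C. Nair, *Proof of the local REM conjecture for number partitioning I: constant energy scales*, arXiv:cond-mat/0501760.

[6] C. Borgs, J. Chayes, S. Mertens and C. Nair, *Proof of the local REM conjecture for number partitioning II: growing energy scales*, arXiv:cond-mat/0508600.

[7] I. Junier and J. Kurchan, *Microscopic realizations of the trap model*, arXiv:cond-mat/0311158.

[8] I. Junier and E. Bertin, *Dynamic phase diagram of the number partitioning problem*, arXiv:cond-mat/0408484.

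[9] P. F. Stadler, W. Hordijk and J. F. Fontanari, *Phase transition and landscape statistics of the number partitioning problem*, arXiv:cond-mat/0302155.

[10] D. Gamarnik and E. C. Kızıldağ, *Algorithmic obstructions in the random number partitioning problem*, arXiv:2103.01369.

[11] R. Mallarapu and M. Sellke, *Strong low degree hardness for the number partitioning problem*, arXiv:2505.20607.

[12] T. Ito and E. D. Demaine, *Approximability of the subset sum reconfiguration problem*, J. Comb. Optim. 28 (2014) 639.

[13] D. Conlon and W. T. Gowers, *Freiman homomorphisms on sparse random sets*, arXiv:1603.01734.

[14] M. Blum, M. Luby and R. Rubinfeld, *Self-testing/correcting with applications to numerical problems*, J. Comput. Syst. Sci. 47 (1993) 549.

[15] W.-C. S. Suen, *A correlation inequality and a Poisson limit theorem for nonoverlapping balanced subgraphs of a random graph*, Random Struct. Alg. 1 (1990) 231. See also N. Alon and J. Spencer, *The Probabilistic Method*, section 8.7.

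[16] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. 51 (1945) 898.

[17] L. Breiman, *Probability*, Addison-Wesley (1968), section 10.4.
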